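# Equivalent Cost Functionals for Stochastic LQ Problems with Operator Coefficients: Lower Bounds on the Size of Compensators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wei, Yong and Yu solved stochastic linear quadratic (LQ) problems with operator coefficients under a positivity condition on the weights. To treat a mean-variance problem outside that condition, they subtracted a quadratic form of the state from the cost. We call such a form a compensator and ask how far this method reaches.

If arbitrary bounded operators are allowed, a compensator exists exactly when the cost is uniformly convex. Compensators of mean-field type are more limited. For a scalar problem with convexity constant $\delta$ and one randomly weighted mean-field term, every compensator may need $c\delta^{-1}$ mean-field terms. If the only mean-field terms are plain expectations of the state in the cost, $c\delta^{-1/3}$ terms may be needed. Both orders are optimal among problems with fixed coefficient bounds, a uniformly positive control weight, and neither control nor mean-field terms in the diffusion.

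With a controlled diffusion, a uniformly convex problem may have no mean-field compensator that keeps the weights in the admissible class of bounded operators. For the generalized mean-variance problem one term always suffices, which removes the extra assumption of Wei, Yong and Yu.

**Keywords:** operator coefficients, equivalent cost functional, mean-field LQ problem, uniform convexity, lower bound, mean-variance portfolio selection.

**AMS Mathematics Subject Classification.** 93E20, 49N10, 47B10.

## 1 Introduction

An indefinite LQ problem can often be made definite by adding to its cost a quantity that does not depend on the control. For example, Wei, Yong and Yu [15, Section 4.1] apply Itô's formula to $h(s)\operatorname{Var}X(s)$ in a mean-variance problem. This creates a positive control weight and uses a single mean-field term. They impose an extra condition on the market and ask whether it can be dropped. This raises two general questions: when does the method work, and how many mean-field terms does it need?

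Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. Put $L^2_t=L^2_{\mathcal F_t}(\Omega;\mathbb R^n)$ and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Inner products and norms include the expectation, and we write $\mathcal N[x]=\langle\mathcal Nx,x\rangle$. For $x\in L^2_t$ and $u\in\mathcal U[t,T]=L^2_{\mathbb F}(t,T;\mathbb R^m)$, consider
$$dX=(\mathcal AX+\mathcal Bu)\,ds+(\mathcal CX+\mathcal Du)\,dW,\qquad X(t)=x,\tag{1.1}$$
$$J(t,x;u)=\mathcal G[X(T)]+\int_t^T\ell(X,u)\,ds,\qquad \ell(X,u)=\mathcal Q[X]+2\langle\mathcal SX,u\rangle+\mathcal R[u].\tag{1.2}$$
The coefficients at time $s$ are bounded operators between spaces of square integrable $\mathcal F_s$-measurable random variables. We omit nonhomogeneous terms, which affect neither convexity nor positivity. We say that $J$ has *margin* $\delta>0$ if
$$J(0,0;u)\ge\delta\|u\|^2\qquad\text{for all }u\in\mathcal U[0,T].$$
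The functional is *uniformly convex* if it has a positive margin.

**Problem (C).** Find operators $\mathcal H(t)$, with as few mean-field terms as possible, such that $J(t,x;u)-\mathcal H(t)[x]$ is a cost functional satisfying the positivity condition (H3) of [15], recalled below.

Equivalent cost functionals were introduced by Yu [18] and Huang–Yu [2]; see also the Riccati subsolutions of Du [1]. In these works $\mathcal H$ is a matrix process. The relaxed compensators of Li–Li–Yu [4] treat mean-field problems with deterministic coefficients and use at most $n$ scalar mean-field terms. In that setting, uniform convexity yields solutions of two matrix Riccati equations [11], so no more terms are needed. For random coefficients, see [12] for the classical problem and [17, 10] for mean-field problems. Wei–Yong [14] recently developed a Riccati theory for operator coefficients, under positivity and diffusion compatibility conditions. We know of no earlier lower bound on the size of a compensator.

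Our results are as follows.

1. Every uniformly convex problem has an operator-valued compensator (Theorem 3.1). Thus (H3) is, up to equivalence, exactly uniform convexity.

2. With random coefficients, the number of mean-field terms cannot be bounded by the dimensions and the number of terms in the data. Scalar examples of margin $\delta$ need $c\delta^{-1}$ terms, or $c\delta^{-1/3}$ terms when only plain expectations occur (Theorem 4.1).

3. These orders are optimal for data with fixed bounds when $\mathcal D=0$, $\mathcal C$ has no mean-field part, and $\mathcal R$ is uniformly positive (Theorem 4.3).

4. For $dX=u\,dW$ with bounded random scalar weights, even infinitely many mean-field terms may be insufficient (Theorem 4.5).

5. The generalized mean-variance problem needs exactly one term (Proposition 4.6). This answers the question in [15, Remark 4.8]. We also correct the extra assumption made there.

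Three ideas are borrowed. Section 3 uses the required supply of Willems [16] and treats a diffusion term as a free control, as in Kohlmann–Zhou [3]. The upper bounds use the shrinking step of Liberty's Frequent Directions algorithm [5], which descends from Misra–Gries [8].

Section 2 contains preliminaries. Section 3 treats general operators, and Section 4 treats mean-field problems. Section 5 concludes. An approximation lemma is proved in the Appendix.

## 2 Preliminaries

### 2.1 The state equation and the cost functional

Operator-valued functions are strongly measurable, and their integrals are taken in the strong sense. Adapted functions are identified with their progressive versions. Conditions on coefficients are required for almost every time. The letter $K$ denotes a constant that may change from line to line.

We use the hypotheses of [15]. The first two are always assumed.

**(H1)** The norms of $\mathcal A,\mathcal B,\mathcal C,\mathcal D$ belong to $L^1,L^2,L^2,L^\infty$ on $[0,T]$, respectively.

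**(H2)** The operators $\mathcal G,\mathcal Q(s),\mathcal R(s)$ are bounded and self-adjoint. The norms of $\mathcal Q,\mathcal S,\mathcal R$ belong to $L^1,L^2,L^\infty$, respectively.

**(H3)** $\mathcal G\ge0$, $\ell\ge0$, and $\mathcal R\ge\delta_0I$ for some $\delta_0>0$.

By [15, Proposition 2.2], equation (1.1) with an additional term $w\,dW$ has a unique solution, and
$$\sup_s\|X(s)\|\le K(\|x\|+\|u\|+\|w\|).\tag{2.1}$$
By [15, Proposition 2.6], if $\|\mathcal A_0\|\in L^1$ and $\|\mathcal C_0\|\in L^2$, the backward equation
$$dY=(\mathcal A_0Y+\mathcal C_0Z)\,ds+Z\,dW,\qquad Y(t)=x,$$
has a unique adapted solution on $[0,t]$. Uniformly in $t$,
$$\sup_s\|Y(s)\|+\|Z\|\le K\|x\|.\tag{2.2}$$

### 2.2 Compensators

**Definition 2.1.** A family of bounded self-adjoint operators $\mathcal H(t)$ on $L^2_t$, $0\le t\le T$, is a *compensator* if
$$J(t,x;u)=\mathcal H(t)[x]+J'(t,x;u)\qquad\text{for all }(t,x,u),$$
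where $J'$ has the form (1.2) with weights $\mathcal G',\mathcal Q',\mathcal S',\mathcal R'$ satisfying (H2) and (H3).

Subtracting this identity at two times gives, along every trajectory,
$$\mathcal H(t')[X(t')]-\mathcal H(t)[X(t)]+\int_t^{t'}\ell\,ds=\int_t^{t'}\ell'\,ds\ge0,\qquad \mathcal H(T)\le\mathcal G.\tag{2.3}$$

An operator is *pointwise* if it is multiplication by a bounded random matrix. It is of *mean-field type* if it is the sum of a pointwise operator and a compact operator. It has *order at most $d$* if the compact part can be chosen of rank at most $d$. For a self-adjoint operator this means
$$\mathcal H[x]=\mathbb E[x^\top Hx]+\sum_{k=1}^d\lambda_k\big(\mathbb E[\phi_k^\top x]\big)^2 .$$
A compensator has order at most $d$ if each $\mathcal H(t)$ does. The random vectors $\phi_k$ may depend on $t$ in any way.

**Lemma 2.2.** *Let $t>0$, and let $\mathcal H=H+\mathcal K$ on $L^2_t$, with $H$ pointwise and $\mathcal K$ compact. Then $H$ is determined by $\mathcal H$. If $\mathcal H\ge0$, then $H\ge0$ almost surely.*

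*Proof.* Take independent symmetric signs $r_j$ measurable with respect to $\mathcal F_t$. Then $r_jx\to0$ weakly for every $x$. Hence $\langle\mathcal Hr_jx,r_jy\rangle\to\langle Hx,y\rangle$, which gives both claims. ∎

### 2.3 Riccati equations in a Hilbert space

We recall some elementary facts; compare [9] for matrices. Let $\mathbb Y$ be a separable Hilbert space. A *Hamiltonian* is a self-adjoint operator function $\mathbf M(s)$ on $\mathbb Y\times\mathbb Y$ with integrable norm. Its Riccati equation is
$$\dot{\mathbf P}[\xi]+\mathbf M[(\xi,\mathbf P\xi)]=0,\qquad\xi\in\mathbb Y.\tag{2.4}$$
By the contraction principle, self-adjoint solutions exist locally and continue as long as they stay bounded.

The *flow* of $\mathbf M$ is the solution of
$$\dot\Psi=\mathbf J\mathbf M\Psi,\qquad\Psi(T)=I,\qquad\mathbf J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$
It is invertible and satisfies $\Psi\mathbf J\Psi^*=\mathbf J$. Write $\Psi^{-*}=(\Psi^{-1})^*$. If $\Psi_i$ is the flow of $\mathbf M_i$, differentiation shows that
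$$\Psi_1\Psi_2\ \text{ is the flow of }\ \mathbf M_1+\Psi_1^{-*}\mathbf M_2\Psi_1^{-1}.\tag{2.5}$$
If $\mathbf P$ solves (2.4) on $[0,T]$, then
$$\Psi(t)\binom I{\mathbf P(T)}=\binom{\mathbf X(t)}{\mathbf P(t)\mathbf X(t)}.\tag{2.6}$$
Here $\mathbf X$ solves $\dot{\mathbf X}=(\mathbf M_{21}+\mathbf M_{22}\mathbf P)\mathbf X$ with $\mathbf X(T)=I$, so $\mathbf X(t)$ is invertible.

## 3 Existence of Operator-Valued Compensators

**Theorem 3.1.** *Under (H1)–(H2), a compensator exists if and only if $J$ is uniformly convex.*

The construction uses the least cost of reaching a state in an enlarged system. It does not require the usual backward Riccati equation to be solvable.

*Proof.* Suppose a compensator exists, and put $v=u+(\mathcal R')^{-1}\mathcal S'X$. Written with control $v$, the state equation again satisfies (H1). For $X(0)=0$, (2.1) therefore gives $\|u\|\le K\|v\|$. Since $J(0,0;u)=J'(0,0;u)\ge\delta_0\|v\|^2$, the functional $J$ is uniformly convex.

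Conversely, let $J$ have margin $2\delta$, and replace $\mathcal R$ by $\mathcal R-\delta I$. It suffices to find an equivalent functional satisfying (H2), $\mathcal G'\ge0$ and $\ell'\ge0$. Adding $\delta\|u\|^2$ back then gives (H3).

*Step 1: an enlarged system.* A *relaxed trajectory* is a solution on $[0,T]$ of
$$dX=(\mathcal AX+\mathcal Bu)\,ds+\sigma\,dW,$$
with arbitrary $X(0)\in\mathbb R^n$, $u\in\mathcal U[0,T]$ and $\sigma\in L^2_{\mathbb F}(0,T;\mathbb R^n)$. Put
$$\ell_\mu=\ell(X,u)+\mu\|\sigma-\mathcal CX-\mathcal Du\|^2.$$
Apply (2.1) to the contribution of $X(0)$ and $w=\sigma-\mathcal CX-\mathcal Du$, and use Young's inequality. For a sufficiently large $\mu$, which we now fix,
$$\mu|X(0)|^2+\int_0^T\ell_\mu\,ds+\mathcal G[X(T)]\ge\frac\delta2\|u\|^2.\tag{3.1}$$

We claim that $\mathcal R_\mu=\mathcal R+\mu\mathcal D^*\mathcal D\ge\frac\delta2I$. Take $X(0)=0$, $\sigma=0$, and $u$ supported in an interval $\Delta$. Then
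$$\sup_s\|X(s)\|\le K\|\mathcal B\|_{L^2(\Delta)}\|u\|.$$
Thus (3.1) gives $\int_\Delta\mathcal R_\mu[u]\,ds\ge(\delta/2-o(1))\|u\|^2$, uniformly as $|\Delta|\to0$. Summing over fine partitions yields
$$\int_0^T\mathcal R_\mu[u]\,ds\ge\frac\delta2\|u\|^2\qquad\text{for every }u.$$
Testing with $u(s)=1_\Delta(s)\mathbb E_se$, for $e$ in a countable dense set, proves the claim.

Now set
$$v=u+\mathcal R_\mu^{-1}\big((\mathcal S+\mu\mathcal D^*\mathcal C)X-\mu\mathcal D^*\sigma\big).$$
Then
$$\ell_\mu=\mathcal R_\mu[v]+\ell_0(X,\sigma),\qquad dX=(\mathcal A_0X+\mathcal C_0\sigma+\mathcal Bv)\,ds+\sigma\,dW.\tag{3.2}$$
Here $\|\mathcal A_0\|\in L^1$ and $\|\mathcal C_0\|\in L^2$. The quadratic form $\ell_0$ has weights as in (H2), with $\sigma$ in the place of the control.

*Step 2: new coordinates.* Let $\mathbb Y=\mathbb R^n\times L^2_{\mathbb F}(0,T;\mathbb R^n)$. For $\eta=(x_\eta,\sigma_\eta)\in\mathbb Y$, let $\mathcal X_s\eta$ be the value at time $s$ of the solution of (3.2) with $X(0)=x_\eta$, $\sigma=\sigma_\eta$ and $v=0$. Put $\pi_s\eta=(x_\eta,1_{[0,s]}\sigma_\eta)$.

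For $x\in L^2_s$, solve (3.2) backward from $X(s)=x$ with $v=0$, and put $\mathcal T_sx=(X(0),1_{[0,s]}\sigma)$. By (2.1) and (2.2), these operators are uniformly bounded, and
$$\mathcal X_s\mathcal T_s=I,\qquad\mathcal T_s\mathcal X_s=\pi_s.$$
The map $s\mapsto\mathcal T_s\mathbb E_s$ is strongly continuous. Indeed, for $\eta=\mathcal T_t\mathbb E_ty$,
$$\mathcal T_s\mathbb E_sy-\eta=\mathcal T_s(\mathbb E_sy-\mathcal X_s\eta)+(\pi_s-\pi_t)\eta\to0\qquad(s\to t).$$

Put $\mathbf B(s)=\mathcal T_s\mathcal B(s)$. For $r\le s$, the operator $\mathcal X_s\mathcal T_r$ is the evolution operator of $\dot X=\mathcal A_0X$. By variation of constants, the relaxed trajectories are therefore exactly
$$X(s)=\mathcal X_s\xi(s),\qquad\dot\xi=\mathbf Bv,\qquad\xi(0)=(X(0),\sigma).$$

Define uniformly bounded self-adjoint operators on $\mathbb Y$ by
$$\mathbf N(t)[\eta]=\int_0^t\ell_0\big(r,\mathcal X_r\eta,\sigma_\eta(r)\big)\,dr.$$
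For almost every $r$, the function $s\mapsto(\mathcal X_r\xi(s),\sigma_{\xi(s)}(r))$ is absolutely continuous. Its value at $s=r$ is $(X(r),\sigma(r))$, because the second component of $\dot\xi(s)$ vanishes after time $s$. Apply the chain rule to $\ell_0(r,\cdot)$ on $r\le s\le t$, and integrate in $r$. Fubini's theorem gives
$$\mathbf N(t)[\xi(t)]=\int_0^t\ell_0(X,\sigma)\,ds+2\int_0^t\langle\mathbf N\xi,\mathbf Bv\rangle\,ds.\tag{3.3}$$

*Step 3: a forward Riccati equation.* Let $\mathbf V$ be the maximal solution of
$$\dot{\mathbf V}=-(\mathbf N+\mathbf V)\mathbf B\mathcal R_\mu^{-1}\mathbf B^*(\mathbf N+\mathbf V),\qquad\mathbf V(0)[\eta]=\mu|x_\eta|^2,$$
and put $\mathbf Z=\mathbf N+\mathbf V$. By (3.2) and (3.3),
$$\mu|X(0)|^2+\int_0^t\ell_\mu\,ds=\mathbf Z(t)[\xi(t)]+\int_0^t\mathcal R_\mu\big[v-\mathcal R_\mu^{-1}\mathbf B^*\mathbf Z\xi\big]\,ds.\tag{3.4}$$

Fix $t$ in the interval of existence and $\eta\in\mathbb Y$. On $[0,t]$, take $v=\mathcal R_\mu^{-1}\mathbf B^*\mathbf Z\xi$ and solve the resulting linear equation for $\xi$ backward from $\xi(t)=\eta$. This control is adapted, since $\mathbf B(s)^*$ takes $\mathcal F_s$-measurable values. After time $t$, take $v=0$.

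The cost incurred after $t$, including the terminal cost, is at most $K\|\eta\|^2$. Hence (3.1) and (3.4) give $\mathbf Z(t)\ge-KI$. Since $\mathbf V$ is also decreasing, it stays bounded and exists on all of $[0,T]$. The same argument at $t=T$ gives
$$\mathbf Z(T)[\eta]+\mathcal G[\mathcal X_T\eta]\ge0.\tag{3.5}$$

*Step 4: the compensator.* For $s\le t$ we have $\mathbf N(s)(I-\pi_t)=0$. So on $[0,t]$, the function $\mathbf V(s)(I-\pi_t)$ solves a homogeneous linear equation with zero initial value. Consequently $\mathbf Z(t)=\pi_t\mathbf Z(t)\pi_t$. Define
$$\mathcal H(t)=-\mathcal T_t^*\mathbf Z(t)\mathcal T_t.$$
Then $\mathbf Z[\xi]=-\mathcal H[X]$ and $\mathbf B^*\mathbf Z\xi=-\mathcal B^*\mathcal HX$.

Any solution of (1.1) on $[t,T]$ extends backward to a relaxed trajectory. On $[t,T]$ it satisfies $\ell_\mu=\ell$ and $\mathcal R_\mu v=\mathcal Ru+\mathcal SX$. Subtracting (3.4) at times $T$ and $t$ gives
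$$J(t,x;u)=\mathcal H(t)[x]+(\mathcal G-\mathcal H(T))[X(T)]+\int_t^T\mathcal R_\mu^{-1}\big[\mathcal Ru+(\mathcal S+\mathcal B^*\mathcal H)X\big]\,ds.$$
The new weights satisfy (H2), and the new running cost is nonnegative. The new terminal weight is nonnegative by (3.5). ∎

## 4 Compensators for Mean-Field LQ Problems

### 4.1 Lower bounds

Let $n=m=1$, $T=3$ and $0<\delta\le1/2$. Let $r_1,\dots,r_N$ be independent symmetric signs measurable with respect to $\mathcal F_1$. Put $t_k=2+k/N$ and $I_k=[t_{k-1},t_k)$. Both examples have the state equation
$$dX=\big(A(s)X+1_{[1,2]}(s)u\big)\,ds.$$
We write the costs for initial time $0$. For a later initial time, the integrals are restricted accordingly.

**Example A.** Take any $N\ge1/\delta$, let $A=0$, and set
$$J=\|u\|^2-(1-2\delta)\|X(3)\|^2-\sum_{k=1}^N\int_{I_k}\big(\mathbb E[r_kX(s)]\big)^2ds.$$
At each time there is at most one mean-field term.

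**Example B.** Take $N=\lceil\delta^{-1/3}\rceil$. Let $A=0$ on $[0,2)$, $A=r_k$ on the first half of $I_k$, and $A=-r_k$ on its second half. Set
$$J=\|u\|^2-(1-2\delta)\|X(3)\|^2+3\big(\mathbb EX(3)\big)^2-\int_2^3\big(\mathbb EX(s)\big)^2ds.$$
Here all weights are deterministic.

**Theorem 4.1.** *Both examples have margin $\delta$. Suppose that a compensator of order at most $d$ exists, where $d\ge1$. Then*
$$d\ge\frac1{32\,\delta}\quad\text{in Example A},\qquad d\ge\frac{\delta^{-1/3}}{1536}\quad\text{in Example B}.$$

The proof rests on the following lemma. An increasing sequence of operators of bounded order cannot grow in many directions unless its pointwise part grows too.

**Lemma 4.2.** *Let $N\ge4d\ge4$. Let $0\le\mathcal N_0\le\dots\le\mathcal N_N$ be operators on $L^2_1$ of order at most $d$, with pointwise parts $m_k$. Suppose that $m_N\le\beta$ and that, for some $\alpha>0$,*
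$$(\mathcal N_k-\mathcal N_{k-1})[x]\ge\alpha\langle r_k,x\rangle^2\qquad\text{whenever }\mathbb Ex=0.$$
*Then $\beta\ge\alpha N/(16d)$.*

*Proof.* By Lemma 2.2, $0\le m_0\le\dots\le m_N$. Consider a block of $4d$ steps. Write
$$\mathcal N_{j+4d}-\mathcal N_j=m+\mathcal K,\qquad m=m_{j+4d}-m_j\ge0,\qquad\operatorname{rank}\mathcal K\le2d.$$
Let $S$ be the span of $r_{j+1},\dots,r_{j+4d}$. The subspace $S\cap\ker\mathcal K$ has dimension at least $2d$, and on it $\mathbb E[mx^2]\ge\alpha\|x\|^2$. Hence the nonnegative form $\mathbb E[mx^2]$ has trace at least $2d\alpha$ on $S$.

Since $r_k^2=1$, that trace equals $4d\,\mathbb Em$. Thus $\mathbb Em\ge\alpha/2$. Summing over disjoint blocks gives
$$\beta\ge\frac\alpha2\Big\lfloor\frac N{4d}\Big\rfloor\ge\frac{\alpha N}{16d}.\qquad∎$$

*Proof of Theorem 4.1.* Start from $X(0)=0$ and put $x=X(2)$. In both examples, $\|x\|\le\|u\|$ and $X(t_k)=x$ for all $k$.

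In Example A, Bessel's inequality bounds the mean-field sum by $\|x\|^2/N\le\delta\|x\|^2$.

In Example B, let $\tau(s)$ be the distance from $s$ to $\{t_0,\dots,t_N\}$. On $I_k$ we have $X(s)=e^{r_k\tau(s)}x$, so
$$\mathbb EX(s)=\cosh\tau(s)\,\mathbb Ex+\sinh\tau(s)\,\langle r_k,x\rangle.\tag{4.1}$$
For $0\le\tau\le1/2$ we have $\cosh^2\tau\le3/2$ and $\tau^2\le\sinh^2\tau\le2\tau^2$. Also $\int_{I_k}\tau^2ds=1/(12N^3)$. Therefore
$$\int_2^3(\mathbb EX)^2ds\le3(\mathbb Ex)^2+\frac{\|x\|^2}{3N^3}.$$
In both cases $J\ge\|u\|^2-(1-\delta)\|x\|^2\ge\delta\|u\|^2$.

Now let $\mathcal H$ be a compensator of order at most $d$, and define
$$\mathcal N_k[x]=\|x\|^2+\mathcal H(t_k)[x],\qquad x\in L^2_1.$$
The compression of a pointwise operator $H$ to $L^2_1$ is multiplication by $\mathbb E_1H$. So each $\mathcal N_k$ has order at most $d$.

Apply (2.3) to the control $u=x1_{[1,2]}$, starting from $X(1)=0$.

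- On $[1,2]$ it gives $\mathcal N_0\ge0$.
- On $I_k$ it gives the monotonicity and increment hypotheses of Lemma 4.2. Here $\alpha=1/N$ in Example A and, by (4.1), $\alpha=1/(12N^3)$ in Example B.
- The terminal inequality and Lemma 2.2 give $m_N\le2\delta$.

Hence either $d>N/4$ or $d\ge\alpha N/(32\delta)$. Both alternatives imply the stated bounds, using $N\le2\delta^{-1/3}$ in Example B. ∎

The proof uses only the inequalities in (2.3). The bounds therefore remain true if (H2) is weakened for the new weights. Note also that $N$ can be arbitrarily large in Example A. The mean-field term then has an arbitrarily small effect on the cost, yet it still forces $1/(32\delta)$ terms into every compensator.

### 4.2 Matching upper bounds

For an operator $\mathcal N=N_0+\mathcal K$, with $N_0$ pointwise and $\mathcal K$ of trace class, put $|\mathcal N|_*=\|N_0\|+\|\mathcal K\|_1$. Here $\|\cdot\|_1$ is the trace norm. Fix $L\ge1$.

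**(M)** We have $\mathcal D=0$, $\mathcal C=C$ is pointwise, and $\mathcal R\ge L^{-1}I$. Each other coefficient is the sum of a pointwise operator and a trace class operator, and
$$|\mathcal G|_*+\operatorname*{ess\,sup}_s|\mathcal R|_*+\int_0^T\big(|\mathcal A|_*+|\mathcal Q|_*+|\mathcal B|_*^2+|\mathcal S|_*^2+\|C\|^2\big)\,ds\le L.$$

The mean-field sums in hypotheses (H4)–(H5) of [15] factor through two Hilbert–Schmidt operators. They therefore satisfy this bound for some $L$.

**(P)** Hypothesis (M) holds, $\mathcal A,\mathcal B,\mathcal S,\mathcal R$ are pointwise, and
$$\mathcal Qx=Qx+\bar Q\,\mathbb Ex,\qquad\mathcal Gx=Gx+\bar G\,\mathbb Ex.$$
The matrices $\bar Q(s)$ and $\bar G$ are deterministic and symmetric. All matrices involved are bounded by $L$.

Example A satisfies (M) and Example B satisfies (P), with $L$ independent of $\delta$ and $N$.

**Theorem 4.3.** *Let $J$ have margin $\delta\in(0,1]$. Under (M), there is a compensator of order at most $K\delta^{-1}$. Under (P), there is one of order at most $K\delta^{-1/3}$. The constant $K$ depends only on $L$, $T$ and $n$.*

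The Riccati solution can become large as $\delta\to0$, whereas the Hamiltonian flow stays bounded. We therefore reduce the rank in the flow. The following lemma is proved in the Appendix.

**Lemma 4.4.** *Let $\mathbf K$ be a Hamiltonian with $\int_0^T\|\mathbf K\|_1ds\le L$, and let $d\ge1$ be an integer. There is a Hamiltonian $\mathbf E$ such that the flow $\Theta$ of $\mathbf K+\mathbf E$ satisfies*
$$\operatorname{rank}(\Theta(t)-I)\le Kd\quad\text{for all }t,\qquad\int_0^T\|\mathbf E\|\,ds\le Kd^{-1}.$$
*Suppose in addition that $\mathbf K=V^*\bar QV$, where $V(s):\mathbb Y\times\mathbb Y\to\mathbb R^n$, and that $\|\bar Q\|$, $\|V\|$ and the Lipschitz constant of $V$ are at most $L$. Then $d^{-1}$ can be replaced by $d^{-3}$. The constant $K$ depends only on $L$, $T$ and $n$.*

*Proof of Theorem 4.3.* Put $\gamma=1$ under (M) and $\gamma=3$ under (P).

*Step 1: a fixed state space.* Let $d\Gamma=C\Gamma\,dW$ with $\Gamma(0)=I$, and put
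$$U_s=\Gamma(T)\Gamma(s)^{-1}:L^2_s\to\mathbb Y:=L^2_T.$$
Then $\|U_s\|\le K$ and $\mathbb E_sU_s=I$. By Itô's formula for $\Gamma^{-1}X$, the function $\xi(s)=U_sX(s)$ solves
$$\dot\xi=U_s(\mathcal A\,\mathbb E_s\xi+\mathcal Bu).\tag{4.2}$$
Consider (4.2) on all of $\mathbb Y$, with running cost $\ell(\mathbb E_s\xi,u)$ and terminal weight $\mathcal G$. Its trajectories starting from zero are those of the original problem, so its margin is still $\delta$.

The Hamiltonian of this problem is
$$\mathbf M[(\xi,y)]=\min_u\{\ell(x,u)+2\langle p,\mathcal Ax+\mathcal Bu\rangle\}
=\mathcal Q[x]+2\langle p,\mathcal Ax\rangle-\mathcal R^{-1}[\mathcal Sx+\mathcal B^*p],$$
where $x=\mathbb E_s\xi$ and $p=U_s^*y$. For any absolutely continuous self-adjoint $\mathbf P$, along (4.2),
$$\frac d{ds}\mathbf P[\xi]+\ell\ge\dot{\mathbf P}[\xi]+\mathbf M[(\xi,\mathbf P\xi)].\tag{4.3}$$
Equality holds for the minimizing feedback control.

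Let $\mathbf M_0$ be formed in the same way from the pointwise parts. This is possible because Lemma 2.2 gives $R\ge L^{-1}I$ for the pointwise part $R$ of $\mathcal R$. Using $\mathcal R^{-1}-R^{-1}=-\mathcal R^{-1}(\mathcal R-R)R^{-1}$, we obtain
$$\int_0^T\big(\|\mathbf M_0\|+\|\mathbf M-\mathbf M_0\|_1\big)\,ds\le K.$$
The flow $\Psi_0$ of $\mathbf M_0$ and its inverse are bounded by $K$. Moreover, $\Psi_0(t)$ commutes with multiplication by bounded $\mathcal F_t$-measurable scalars, because $\mathbf M_0(s)$ does for every $s\ge t$.

*Step 2: a smaller Hamiltonian.* Apply Lemma 4.4 to $\mathbf K=\Psi_0^*(\mathbf M-\mathbf M_0)\Psi_0$. Under (P), its second part applies with $V=V_0\Psi_0$, where $V_0(\xi,y)=\mathbb E\xi$. We obtain $\mathbf E$ and $\Theta$ with $\int\|\mathbf E\|\,ds\le Kd^{-\gamma}$.

Let $\Xi$ be the flow of $-\eta I$, where $\eta=\|\Theta\|^2\|\mathbf E\|$. Its four blocks are scalar multiples of the identity. By (2.5), $\Psi=\Psi_0\Theta\Xi$ is the flow of
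$$\widetilde{\mathbf M}=\mathbf M+\Psi_0^{-*}\big(\mathbf E-\eta\,\Theta^{-*}\Theta^{-1}\big)\Psi_0^{-1}.$$
With $\zeta=K\|\mathbf E\|$, we have
$$\mathbf M-\zeta I\le\widetilde{\mathbf M}\le\mathbf M.\tag{4.4}$$

Under (M), let $G$ be the pointwise part of $\mathcal G$. Define $\widetilde{\mathcal G}$ by keeping only the $d$ eigenvalues of $\mathcal G-G$ of largest modulus and replacing $G$ by $G_0=G-(L/d)I$. Under (P), take $\widetilde{\mathcal G}=\mathcal G$ and $G_0=G$. In both cases,
$$\widetilde{\mathcal G}\le\mathcal G,\qquad\operatorname{rank}(\widetilde{\mathcal G}-G_0)\le Kd,\qquad
\varepsilon:=\|\mathcal G-\widetilde{\mathcal G}\|+\int_0^T\zeta\,ds\le Kd^{-\gamma}.$$

*Step 3: global solvability.* Add a control term $\sqrt\zeta\,w$, with $w\in L^2(0,T;\mathbb Y)$, to the right side of (4.2). Use the running cost $\ell+\|w\|^2-\zeta\|\xi\|^2$ and the terminal weight $\widetilde{\mathcal G}$. This auxiliary problem has Hamiltonian $\mathbf M-\zeta I$.

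The contribution of $w$ to the state is at most $K\sqrt\varepsilon\|w\|$. For $\varepsilon\le1$, the cost from the zero state is therefore at least
$$\delta\|u\|^2+\|w\|^2-K\sqrt\varepsilon\,\|u\|\|w\|-K\varepsilon(\|u\|^2+\|w\|^2).$$
We can choose $d\le K\delta^{-1/\gamma}$ so that $\varepsilon/\delta$ is small enough for this to be at least $\frac\delta2\|u\|^2+\frac14\|w\|^2$. The auxiliary cost from any pair $(t,\xi)$ is then at least $-K_\delta\|\xi\|^2$, with $K_\delta$ independent of $t$.

Let $\mathbf P$ be the maximal backward solution of (2.4) for $\widetilde{\mathbf M}$, with $\mathbf P(T)=\widetilde{\mathcal G}$. Integrating (4.3) with $u=0$, and using the upper bound in (4.4), gives $\mathbf P(t)\le KI$.

Next use the equality case of (4.3) for the auxiliary problem. By the lower bound in (4.4), $\mathbf P(t)[\xi]$ is at least the cost of the corresponding feedback trajectory. Hence $\mathbf P(t)\ge-K_\delta I$. So $\mathbf P$ exists on $[0,T]$.

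*Step 4: the compensator.* Put $\mathcal H(t)=U_t^*\mathbf P(t)U_t$. Differentiating $\mathbf P[\xi]$ gives the identity in Definition 2.1, with
$$\mathcal G'=\mathcal G-\widetilde{\mathcal G},\qquad\mathcal R'=\mathcal R,\qquad\mathcal S'=\mathcal S+\mathcal B^*\mathcal H,\qquad
\mathcal Q'=\mathcal Q+U^*\dot{\mathbf P}U+\mathcal H\mathcal A+\mathcal A^*\mathcal H.$$
These weights satisfy (H2). They satisfy (H3) by (4.3) and (4.4).

*Step 5: its order.* Every operator on $L^2_0=\mathbb R^n$ is pointwise, so fix $t>0$. Put
$$\binom{\mathbf X}{\mathbf Y}=\Psi(t)\binom I{\widetilde{\mathcal G}},\qquad
\binom{\mathbf X_0}{\mathbf Y_0}=\Psi_0(t)\Xi(t)\binom I{G_0}.$$
The two columns differ by an operator of rank at most $Kd$. By (2.6), $\mathbf X$ is invertible and $\mathbf P(t)=\mathbf Y\mathbf X^{-1}$. Hence $\mathbf X_0$ is Fredholm of index zero.

The kernel of $\mathbf X_0$ is invariant under multiplication by indicators of events in $\mathcal F_t$. If it contained some $\xi\ne0$, we could split $\{\mathbb E_t|\xi|^2>0\}$ into infinitely many $\mathcal F_t$-events of positive probability. This would give infinitely many orthogonal nonzero vectors in a finite-dimensional kernel. So $\mathbf X_0$ is invertible.

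With $\mathbf P_0=\mathbf Y_0\mathbf X_0^{-1}$,
$$\mathbf P(t)-\mathbf P_0=\big((\mathbf Y-\mathbf Y_0)-\mathbf P_0(\mathbf X-\mathbf X_0)\big)\mathbf X^{-1}$$
has rank at most $Kd$. Finally, $U_t^*\mathbf P_0U_t$ acts on $L^2_t$ and commutes with all bounded $\mathcal F_t$-measurable scalars, so it is pointwise. Thus $\mathcal H(t)$ has order at most $Kd$. ∎

### 4.3 A controlled diffusion without mean-field compensators

Let $n=m=T=1$ and $dX=u\,dW$. In this subsection put $t_k=1-2^{-k}$. For $k\ge1$, let $\epsilon_k$ be a function of $W(t_k)-W(t_{k-1})$ that is uniformly distributed on $\{-1,0,1\}$. Let $\nu$ be the first $k$ with $\epsilon_k\ne0$, and put $\tau=t_\nu$. Define
$$G=2\cdot1_{\{\epsilon_\nu=1\}},\qquad R(s)=1-G\,1_{\{s>\tau\}},\qquad
J=\mathbb E\Big[GX(1)^2+\int_t^1Ru^2ds\Big].$$

**Theorem 4.5.** *This functional has margin $1$, but it has no compensator for which $\mathcal H(1)$ is of mean-field type. In particular, no equivalent functional in the sense of Definition 2.1 has weights in the mean-field class (H5) of [15].*

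*Proof.* Since $G$ is $\mathcal F_\tau$-measurable,
$$J(0,0;u)=\mathbb E[GX(\tau)^2]+\|u\|^2\ge\|u\|^2.$$

Suppose that $\mathcal H$ is a compensator and $\mathcal H(1)=H+\mathcal K$, with $H$ pointwise and $\mathcal K$ compact. By Lemma 2.2, $H\le G$. By (H2),
$$e(t):=2\Big(\int_t^1\|\mathcal S'\|^2ds\Big)^{1/2}+\int_t^1\|\mathcal Q'\|\,ds\to0\qquad(t\to1).$$
Fix $t\in(0,1)$, $x\in L^2_t$ and $z=\int_t^1u\,dW$. In the identity (2.3), first take the terms that are odd in $x$, and then take $x=0$. This gives
$$|\langle\mathcal H(1)x,z\rangle|\le e(t)\|x\|\|z\|,\qquad
\mathcal H(1)[z]\ge-\mathbb E\int_t^1Ru^2ds-e(t)\|z\|^2.\tag{4.5}$$
Multiply $x$ and $u$ by the $\mathcal F_t$-measurable signs from the proof of Lemma 2.2, and pass to the limit. Then (4.5) holds with $H$ in place of $\mathcal H(1)$.

In the first inequality take $x=1_E$ and $z=1_E(H-\mathbb E_tH)$, with $E\in\mathcal F_t$ arbitrary. We obtain
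$$\operatorname{Var}(H\mid\mathcal F_t)\le e(t)^2\qquad\text{almost surely}.\tag{4.6}$$

Now let $t=t_k$ and $Z=(W(1)-W(t))/\sqrt{1-t}$. On the event $\{\nu=k,\epsilon_k=1\}$ we have $R=-1$ after time $t$. The second inequality, with $z=1_EZ$, gives $\mathbb E_t[HZ^2]\ge1-e(t)$ on that event. By (4.6),
$$|\mathbb E_t[HZ^2]-\mathbb E_tH|\le\sqrt2\,e(t).$$
Together with $H\le G$, this yields
$$\mathbb E_{t_k}H\ge1-3e(t_k)\ \text{ on }\{\nu=k,\epsilon_k=1\},\qquad
\mathbb E_{t_k}H\le0\ \text{ on }\{\nu=k,\epsilon_k=-1\}.$$
On $\{\nu\ge k\}$, each of these two events has conditional probability $1/3$ given $\mathcal F_{t_{k-1}}$. For large $k$, it follows that
$$\operatorname{Var}(H\mid\mathcal F_{t_{k-1}})\ge\tfrac16\big(1-3e(t_k)\big)^2$$
on an event of positive probability. This contradicts (4.6). ∎

By Theorem 3.1, this classical scalar problem does have a compensator. To find one, however, one must leave the mean-field class and use general operators. Unlike Theorem 4.1, this obstruction depends on (H2) for the new weights. A related phenomenon is the unbounded optimal gain found by Lü–Wang–Zhang [7]. Their example concerns the Riccati solution, whereas Theorem 4.5 excludes every mean-field compensator.

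### 4.4 The generalized mean-variance problem

Let $r$ and $\theta$ be bounded progressive processes. Let $\beta$ be a bounded $\mathcal F_T$-measurable random variable with $\beta\ge\beta_0>0$. The problem in [15, Section 4.1] is to minimize
$$\mathbb E\big[\beta(X(T)-\mathbb EX(T))^2\big]-2\mathbb EX(T),\qquad dX=(rX+\theta\pi)\,ds+\pi\,dW.$$
Compensators refer to the quadratic part of this cost. Let $\rho$ be the state price density:
$$d\rho=-r\rho\,ds-\theta\rho\,dW,\qquad\rho(0)=1.$$

**Proposition 4.6.**

(i) *The functional obtained by applying Itô's formula to $h(s)\operatorname{Var}X(s)$ satisfies (H3) for some deterministic $h\in C^1$ if and only if $r(s)$ is deterministic for almost every $s$.*

(ii) *For all $r,\theta,\beta$ as above, there is a compensator of the form*
$$\mathcal H(s)[x]=h(s)\mathbb Ex^2-\big(\mathbb E[\rho(s)x]\big)^2,$$
*with $h$ deterministic. There is no compensator of order zero.*

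*Proof.* Fix a constant $\kappa\ge|2r-\theta^2|$.

(i) Write $X=a+y$ with $a=\mathbb EX$. The new running cost is
$$h\|\pi+\theta y\|^2+\mathbb E\big[(h'+h(2r-\theta^2))y^2\big]+2ha\,\mathbb E[ry].\tag{4.7}$$
Hypothesis (H3) forces $h>0$. Since $a$ is arbitrary, it also forces $\mathbb E[ry]=0$ for every centered $y$. So $r(s)$ is deterministic. Conversely, if $r$ is deterministic, then $h(s)=\beta_0e^{-\kappa(T-s)}$ works.

(ii) The quantity $\mathbb E[\rho X]$ is constant along every trajectory. With $h(s)=ce^{-\kappa(T-s)}$, the new running cost is therefore
$$h\,\mathbb E\big[(\pi+\theta X)^2+(\kappa+2r-\theta^2)X^2\big]\ge0.$$
For $x=a+y$ with $\mathbb Ey=0$,
$$|a|\,\mathbb E\rho(T)\le|\mathbb E[\rho(T)x]|+\|\rho(T)\|\|y\|.$$
Thus $\mathbb E[\beta y^2]+(\mathbb E[\rho(T)x])^2\ge c\|x\|^2$ for a small $c>0$. This is the terminal condition in (H3).

Suppose that some compensator had $\mathcal H(T)=H$ pointwise. Testing $H\le\mathcal G$ on constants gives $\mathbb EH\le0$. Start from $X(t)=0$ with $\pi=(T-t)^{-1/2}$. As $t\to T$,
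$$X(T)-\frac{W(T)-W(t)}{\sqrt{T-t}}\to0,\qquad\mathbb E_tH\to H\qquad\text{in }L^2.$$
Hence $\mathbb E[HX(T)^2]\to\mathbb EH$. But (2.3) and (H2) give $\mathbb E[HX(T)^2]\ge\delta_0-o(1)$, a contradiction. ∎

**Remark 4.7.** Assumption (H6) of [15] requires $r-\theta^2$ to be deterministic. It comes from a sign slip in the computation of $\mathcal Q-\mathcal S^*\mathcal R^{-1}\mathcal S$ in the arXiv version: the factor $2r-2\theta^2$ should be $2r$, as in (4.7). For example, $r=\theta^2=2+\sin W$ satisfies (H6), but by (i) no $h$ works.

The conclusion of [15, Proposition 4.7] is nevertheless true, and it needs no extra assumption. Under (H1)–(H3), every initial pair has a unique optimal control [15, Corollary 3.9], so (ii) gives a unique optimal portfolio. For a convex cost, optimal controls correspond to solutions of the optimality system [15, Theorem 3.2], so that system is uniquely solvable too. For constant $\beta$, solvability with random market coefficients goes back to Lim–Zhou [6].

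## 5 Conclusion

The equivalent cost functional method reaches every uniformly convex problem when general operators are allowed. Within the mean-field class, the worst-case number of terms has order $\delta^{-1}$ under (M) and $\delta^{-1/3}$ under (P). With a controlled diffusion, no number of terms need suffice.

We have not determined the worst-case order when $\mathcal D=0$ and $\mathcal C$ contains mean-field terms. Nor have we characterized the problems with controlled diffusion that admit a compensator of finite order.

## 6 Appendix

*Proof of Lemma 4.4.* Reverse time, so that flows start from the identity at the left endpoint. Split the time interval into at most $K$ pieces on each of which $\int\|\mathbf K\|_1ds\le1/8$. Flows on successive pieces multiply, and
$$\operatorname{rank}(\Theta_2\Theta_1-I)\le\operatorname{rank}(\Theta_2-I)+\operatorname{rank}(\Theta_1-I).$$
So it suffices to treat one piece, which we again call $[0,T]$.

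*Cayley coordinates.* Let $F$ be an absolutely continuous self-adjoint operator function with $F(0)=0$ and $\|F\|\le1/2$. Put
$$\Lambda=I+\mathbf JF,\qquad\Theta=\Lambda(I-\mathbf JF)^{-1},\qquad f(s,F)=\tfrac12\Lambda^*\mathbf K(s)\Lambda.$$
Then $\operatorname{rank}(\Theta-I)=\operatorname{rank}F$, and differentiation gives
$$\dot\Theta\Theta^{-1}=2\mathbf J\Lambda^{-*}\dot F\Lambda^{-1}.$$
Thus $\Theta$ is the flow of $\mathbf K+\mathbf E$, where
$$\mathbf E=2\Lambda^{-*}\big(\dot F-f(s,F)\big)\Lambda^{-1},\qquad\|\mathbf E\|\le8\|\dot F-f(s,F)\|.$$
Also $\|f(s,F)\|_1\le\frac98\|\mathbf K(s)\|_1$. It remains to find an approximate solution of $\dot F=f(s,F)$ of small rank.

*The scheme.* For the first assertion put $\Pi=0$. For the second, let $\Pi$ be the orthogonal projection onto the sum of the ranges of $V(iT/d)^*$, $1\le i\le d$. Its rank is at most $nd$. Write $\Pi^\perp=I-\Pi$, and call $\Pi^\perp F\Pi^\perp$ the *corner* of $F$.

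Take a uniform grid $(s_j)$ and $F_0=0$. Given $F_j$, set
$$F_j'=F_j+\int_{s_j}^{s_{j+1}}f(s,F_j)\,ds.$$
Let $\lambda_j$ be the $(d+1)$-th singular value of the corner of $F_j'$. Replace each eigenvalue $a$ of that corner by $\operatorname{sgn}(a)(|a|-\lambda_j)_+$, and leave the other blocks unchanged. Call the result $F_{j+1}$. This is the shrinking step of [5], applied to eigenvalues of both signs.

The corner of every $F_j$ has rank at most $d$. Therefore
$$\|F_{j+1}-F_j'\|\le\lambda_j\le\|F_j'-F_j\|\le\frac98\int_{s_j}^{s_{j+1}}\|\mathbf K\|_1ds.\tag{6.1}$$
By induction, $\|F_j\|\le9/32<1/2$.

Each shrinking step lowers the trace norm of the corner by at least $(d+1)\lambda_j$. Summing over $j$ gives
$$(d+1)\sum_j\lambda_j\le\sum_j\int_{s_j}^{s_{j+1}}\|\Pi^\perp f(s,F_j)\Pi^\perp\|_1ds\le\frac9{64}.\tag{6.2}$$

Let $F$ interpolate the $F_j$ linearly. Then $\operatorname{rank}F(s)\le2d+2\operatorname{rank}\Pi$.

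The trace class is separable, so $\mathbf K$ is Bochner integrable in trace norm. Its grid averages therefore converge to it in $L^1$. By (6.1), the oscillation of $F$ on grid intervals tends to zero uniformly. Hence, as the mesh tends to zero,
$$\int_0^T\|\dot F-f(s,F)\|\,ds\le\sum_j\lambda_j+o(1).\tag{6.3}$$
For a fine grid this is at most $1/d$. The first assertion follows.

*The Lipschitz case.* By the choice of $\Pi$, we have $\|V(s)\Pi^\perp\|\le K/d$. Consequently,
$$\|V\Lambda\Pi^\perp\|\le K\big(d^{-1}+\|F\Pi^\perp\|\big).$$
Since $f=\frac12(V\Lambda)^*\bar Q(V\Lambda)$, the bound $1/d$ in (6.3) gives
$$\|F(t)\Pi^\perp\|\le d^{-1}+K\int_0^t\big(d^{-1}+\|F(s)\Pi^\perp\|\big)\,ds.$$
By Gronwall's inequality, $\|F\Pi^\perp\|\le K/d$. As $V$ has rank at most $n$, it follows that
$$\|\Pi^\perp f(s,F_j)\Pi^\perp\|_1\le Kd^{-2}.$$
The first inequality in (6.2) now gives $\sum_j\lambda_j\le Kd^{-3}$. Choosing the grid so fine that the $o(1)$ term in (6.3) is at most $d^{-3}$ completes the proof. ∎

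For the properties of singular values and the trace norm used here, see [13].

## References

[1] K. Du, Solvability conditions for indefinite linear quadratic optimal stochastic control problems and associated stochastic Riccati equations, *SIAM J. Control Optim.* 53 (2015).

[2] J. Huang and Z. Yu, Solvability of indefinite stochastic Riccati equations and linear quadratic optimal control problems, *Systems Control Lett.* 68 (2014).

[3] M. Kohlmann and X. Y. Zhou, Relationship between backward stochastic differential equations and stochastic controls: a linear-quadratic approach, *SIAM J. Control Optim.* 38 (2000).

[4] N. Li, X. Li and Z. Yu, Indefinite mean-field type linear-quadratic stochastic optimal control problems, arXiv:2003.08090.

[5] E. Liberty, Simple and deterministic matrix sketching, *Proc. 19th ACM SIGKDD* (2013).

[6] A. E. B. Lim and X. Y. Zhou, Mean-variance portfolio selection with random parameters in a complete market, *Math. Oper. Res.* 27 (2002).

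[7] Q. Lü, T. Wang and X. Zhang, Characterization of optimal feedback for stochastic linear quadratic control problems, arXiv:1602.08995.

[8] J. Misra and D. Gries, Finding repeated elements, *Sci. Comput. Programming* 2 (1982).

[9] W. T. Reid, *Riccati Differential Equations*, Academic Press, 1972.

[10] G. Shao, Z. Q. Xu and Q. Zhang, Stochastic LQ optimal control with random coefficients and a terminal mean-field cost, arXiv:2605.26721.

[11] J. Sun, Mean-field stochastic linear quadratic optimal control problems: open-loop solvabilities, arXiv:1509.02100.

[12] J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls, arXiv:1809.00261.

[13] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., American Mathematical Society, 2005.

[14] Q. Wei and J. Yong, Mean-field stochastic linear-quadratic control problems with random coefficients: an operator-theoretic Lyapunov–Riccati framework, arXiv:2612.20399.

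[15] Q. Wei, J. Yong and Z. Yu, Linear quadratic stochastic optimal control problems with operator coefficients: open-loop solutions, arXiv:1701.02833.

[16] J. C. Willems, Dissipative dynamical systems, Parts I and II, *Arch. Rational Mech. Anal.* 45 (1972).

[17] J. Xiong and W. Xu, Mean-field stochastic linear quadratic control problem with random coefficients, arXiv:2406.04621.

[18] Z. Yu, Equivalent cost functionals and stochastic linear quadratic optimal control problems, *ESAIM Control Optim. Calc. Var.* 19 (2013).
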